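\documentclass[sigconf,nonacm]{acmart}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{An Elementary Proof of Zero Duality Gap for Bidding, Allocation and Budget Spending on a Demand-Side Platform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lobos, Grigas, Wen and Lee showed that their non-convex model of bidding and allocation on a demand-side platform has no duality gap when the marginal cost of winning each auction is increasing. We give a short proof that uses only the extreme value theorem and one-variable calculus. We maximize the Lagrangian with a quadratic penalty at an optimal dual solution, and observe that a nonzero residual would produce a better dual solution. No subdifferentials, minimax theorem or convex reformulation are needed. We also correct a quantifier in the printed statement of the theorem.
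\end{abstract}

\maketitle

\section{Introduction}

A demand-side platform (DSP) buys advertising impressions in real-time auctions on behalf of many campaigns. For each impression it chooses a campaign and a bid, and it must weigh its own profit against the spending targets of its clients. Lobos, Grigas, Wen and Lee \cite{lobos}, extending \cite{grigas17}, model this task as a non-convex optimization problem that allows arbitrary auction types. Their main result \cite[Theorem~5.1]{lobos} says that, when marginal costs are increasing, the problem has the same value as its convex dual and optimal bids can be read off from any optimal dual solution.

In this paper we prove that theorem from first principles. Given an optimal dual solution $\lambda^*$, we let the campaigns name a desired spending vector, and we subtract from the Lagrangian half the squared distance between actual and desired spending. Let $d$ be the difference of these two vectors at a maximizer. We show that moving from $\lambda^*$ to $\lambda^*+d$ lowers the dual function by at least $\|d\|^2$. Hence $d=0$, and the maximizer solves the primal problem.

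We discuss only the closest work and the sources of the ideas we use. The proof in \cite{lobos}, which builds on Wang \cite{wang}, uses the Fenchel--Moreau theorem, Danskin's theorem and the sum rule for subdifferentials. It passes through four lemmas, the last of which describes the maximizers of the Lagrangian case by case to show that their spending vectors form a convex set. Our proof needs none of this and keeps only the one-variable calculation with which that proof ends. (An extended version appeared as \cite{grigas25}. Its full text was not available to us, so our comparison is with \cite{lobos}.) For related contract problems, Kinnear, Mazumdar and Marbach \cite{kmm,kinnear} obtain an equivalent convex program by changing variables from bids to quantities won. To follow that route here, one must establish joint convexity, invoke a strong duality theorem and translate back. Our argument takes the place of all three steps, including the duality theorem. Jauvion and Grislain \cite{jauvion} treat delivered volumes as separate variables, as we do with spending, to derive first-order conditions for a publisher's problem.

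The penalty and the update $\lambda^*+d$ are one step of the method of multipliers of Hestenes \cite{hestenes} and Powell \cite{powell}. That such a step improves the dual objective of a \emph{convex} program is classical; see Rockafellar \cite{rock76}. Using a penalty as a proof device is also classical, as in McShane's proof of the multiplier rule \cite{mcshane}. Our contribution is to observe that the step still works in this non-convex model, and that a single step proves the theorem.

Sections \ref{sec:model}, \ref{sec:primal} and \ref{sec:dual} recall the model, the primal problem and the dual problem. Section \ref{sec:results} states the theorem, and Section \ref{sec:proof} contains the whole proof.

\section{Model Foundations}\label{sec:model}

\paragraph{Impression Types and Campaigns}
Let $\calI$ and $\calK$ be finite sets of impression types and campaigns, and let $\calE\subseteq\calI\times\calK$ contain the pairs $(i,k)$ such that campaign $k$ targets type $i$. On average $s_i\ge0$ impressions of type $i$ arrive. Each one that is won for campaign $k$ brings the DSP an expected revenue $r_{ik}\ge 0$.

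\paragraph{Auctions}
A bid $b\in[0,\bar b_i]$ on type $i$ wins with probability $\rho_i(b)$, and the expected payment given a win is $\beta_i(b)$. If a win is worth $r\in\bbR$, the bid earns
\[
h_i(r,b):=(r-\beta_i(b))\rho_i(b).
\]
A prime always denotes a derivative with respect to the bid.

\paragraph{Decision Variables}
On an impression of type $i$, the DSP selects campaign $k$ with probability $x_{ik}$ and then bids $b_{ik}$. The feasible set $\calS$ is the compact set of all $(\bx,\bb)\in\bbR^{\calE}\times\bbR^{\calE}$ with $x_{ik}\ge0$ and $0\le b_{ik}\le\bar b_i$ for all $(i,k)\in\calE$, and $\sum_k x_{ik}\le1$ for all $i\in\calI$.

\section{Optimization Formulation}\label{sec:primal}

The expected profit of the DSP and the expected spending of campaign $k$ are
\begin{align*}
\pi(\bx,\bb)&:=\sum_{(i,k)\in\calE}s_ix_{ik}h_i(r_{ik},b_{ik}),\\
v_k(\bx,\bb)&:=\sum_{i:(i,k)\in\calE}r_{ik}s_ix_{ik}\rho_i(b_{ik}).
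\end{align*}
Preferences over the spending vector $v=(v_k)_{k\in\calK}$ are described by a concave, upper semicontinuous utility $u:\bbR^{\calK}\to[-\infty,\infty)$ that is not identically $-\infty$. It need not be smooth or separable, and the value $-\infty$ encodes constraints such as hard budgets. The primal problem is
\begin{equation}\label{eq:primal}
F^*:=\sup_{\calS}F,\qquad F(\bx,\bb):=\pi(\bx,\bb)+u(v(\bx,\bb)).
\end{equation}

\section{Dual Problem and Two-Phase Scheme}\label{sec:dual}

For $\lambda\in\bbR^{\calK}$ let $p(\lambda):=\sup_z\{\lambda^Tz+u(z)\}$.\footnote{Upper semicontinuity of $u$ is implicit in \cite{lobos}, where $u$ is identified with $\tilde u(z):=\inf_\lambda\{p(\lambda)-\lambda^Tz\}$ and $F$ is written in terms of $\tilde u$. Nothing is lost by assuming it: $\tilde u$ is always concave and upper semicontinuous, and it has the same $p$ because $u(z)\le\tilde u(z)\le p(\lambda)-\lambda^Tz$.} The dual function is
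\begin{equation}\label{eq:dual}
Q(\lambda):=\sup_{(\bx,\bb)\in\calS}\{\pi(\bx,\bb)-\lambda^Tv(\bx,\bb)\}+p(\lambda),
\end{equation}
and $\calS^*(\lambda)$ denotes the set of pairs that attain this supremum. An \emph{optimal dual solution} is a point at which $Q$ attains a finite minimum.\footnote{The word ``finite'' excludes nothing. A concave function such as $u$ lies below some affine function, so $p$ and $Q$ are not identically $+\infty$.} The definitions of $p$ and $Q$ give weak duality: for all $(\bx,\bb)\in\calS$ and all $\lambda$,
\begin{equation}\label{eq:weak}
F(\bx,\bb)\le\pi(\bx,\bb)-\lambda^Tv(\bx,\bb)+p(\lambda)\le Q(\lambda).
\end{equation}

Each $\lambda$ determines bids $\bb(\lambda)$ through
\[
b_{ik}(\lambda):=\arg\max_{b\in[0,\bar b_i]}h_i(r_{ik}(1-\lambda_k),b).
\]
Under the hypotheses below, this maximizer exists by continuity and is unique by Lemma \ref{lem:bid}. The two-phase scheme of \cite{lobos} first finds an optimal dual solution $\lambda^*$ and then maximizes the concave function $F(\cdot,\bb(\lambda^*))$ over the allocations.

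\section{Zero Duality Gap Results}\label{sec:results}

\begin{theorem}[Lobos, Grigas, Wen and Lee]\label{thm:main}
Suppose that, for every $i\in\calI$, the functions $\rho_i$ and $\beta_i$ are differentiable and satisfy on $[0,\bar b_i]$:
\begin{itemize}
\item $\rho_i'>0$;
\item the marginal cost $g_i:=(\rho_i\beta_i)'/\rho_i'$ is strictly increasing.
\end{itemize}
Then for every optimal dual solution $\lambda^*$ there is a pair $(\bx^*,\bb^*)\in\calS^*(\lambda^*)$ with $\bb^*=\bb(\lambda^*)$ and
\[
F(\bx^*,\bb^*)=Q(\lambda^*)=F^*.
\]
\end{theorem}

In particular, the two-phase scheme returns a global optimum of \eqref{eq:primal} when both phases are solved exactly.

Our wording differs from the printed statement in \cite{lobos} in two places. First, that statement has $\lambda^*\in\arg\max Q$, a misprint for $\arg\min$. Second, it asserts $F=Q(\lambda^*)$ for \emph{every} pair in $\calS^*(\lambda^*)$. The proof in \cite{lobos} concludes, through its Unique Solution lemma, that \emph{some} such pair exists, as we do. The version with ``every'' is false because campaigns can tie.

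\begin{example}\label{ex:tie}
Take one impression type and two campaigns, with $s_1=r_{11}=r_{12}=\bar b_1=1$, $\rho_1(b)=b$ and $\beta_1(b)=b/2$. This is a second price auction against one uniform bid, and $g_1(b)=b$. Let $u$ be $0$ on $[0,\frac14]^2$ and $-\infty$ elsewhere. At $\lambda^*=(\frac12,\frac12)$ we have $\bb^*=\bb(\lambda^*)=(\frac12,\frac12)$ and $Q(\lambda^*)=\frac18+\frac14=\frac38$. Moreover $(\bx,\bb^*)\in\calS^*(\lambda^*)$ for every allocation with $x_{11}+x_{12}=1$. The allocation $(\frac12,\frac12)$ gives $F=\frac38$, so $\lambda^*$ is optimal by \eqref{eq:weak}. The allocation $(1,0)$ gives $v_1=\frac12$, hence $F=-\infty$.
\end{example}

Ties are the only obstruction. Two pairs in $\calS^*(\lambda^*)$ with the same spending vector have the same profit, and therefore the same value of $F$. So Theorem \ref{thm:main} also yields the printed statement whenever all pairs in $\calS^*(\lambda^*)$ have the same spending vector.

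\section{Proof of Theorem 5.1}\label{sec:proof}

The hypotheses of Theorem \ref{thm:main} are in force. We first give the utility an argument $z$ of its own. For $w=(\bx,\bb,z)$ in $W:=\calS\times\bbR^{\calK}$, define the residual $D(w):=v(\bx,\bb)-z$ and the Lagrangian
\begin{align}
L_\lambda(w)&:=\pi(\bx,\bb)+u(z)-\lambda^TD(w)\nonumber\\
&=\sum_{(i,k)\in\calE}s_ix_{ik}h_i(r_{ik}(1-\lambda_k),b_{ik})+\lambda^Tz+u(z).\label{eq:L}
\end{align}
Then \eqref{eq:dual} reads $Q(\lambda)=\sup_WL_\lambda$.

Call $b$ \emph{stationary} for a differentiable function $f$ on $[0,\bar b_i]$ if $f'(b)(a-b)\le0$ for all $a\in[0,\bar b_i]$. Every maximizer is stationary. For $h_i$ the converse holds, by the same sign calculation as in \cite{lobos}.

\begin{lemma}\label{lem:bid}
For every $r\in\bbR$, a stationary point $b$ of $h_i(r,\cdot)$ is its unique maximizer.
\end{lemma}

\begin{proof}
We have $h_i'(r,a)=\rho_i'(a)(r-g_i(a))$. If $b<\bar b_i$, stationarity gives $g_i(b)\ge r$, so $h_i'(r,\cdot)<0$ on $(b,\bar b_i]$. If $b>0$, it gives $g_i(b)\le r$, so $h_i'(r,\cdot)>0$ on $[0,b)$.
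\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w^*=(\bx^*,\bb^*,z^*)$ maximize
\[
\Phi(w):=L_{\lambda^*}(w)-\tfrac12\|D(w)\|^2
\]
over $W$. The maximum is attained and finite, because $\Phi$ is upper semicontinuous and not identically $-\infty$, $\calS$ is compact, and $\Phi\le Q(\lambda^*)-\frac12\|D\|^2\to-\infty$ as $\|z\|\to\infty$. Put
\[
d:=D(w^*),\qquad\mu:=\lambda^*+d,
\]
so that $L_\mu=L_{\lambda^*}-d^TD$. Steps 1 and 2 show that $w^*$ maximizes $L_\mu$.

\smallskip\noindent\emph{Step 1: we may take $\bb^*=\bb(\mu)$.}
If $s_ix^*_{ik}=0$, the bid $b^*_{ik}$ affects neither $\Phi$ nor $D$, so we reset it to $b_{ik}(\mu)$. If $s_ix^*_{ik}>0$, the chain rule gives
\[
\frac{\partial\Phi}{\partial b_{ik}}(w^*)=\frac{\partial L_\mu}{\partial b_{ik}}(w^*)=s_ix^*_{ik}\,h_i'(r_{ik}(1-\mu_k),b^*_{ik}).
\]
As $w^*$ maximizes $\Phi$, the bid $b^*_{ik}$ is stationary for $h_i(r_{ik}(1-\mu_k),\cdot)$. By Lemma \ref{lem:bid} it equals $b_{ik}(\mu)$.

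\smallskip\noindent\emph{Step 2: $L_\mu(w)\le L_\mu(w^*)$ for all $w\in W$.}
By \eqref{eq:L}, replacing the bids of $w$ by $\bb^*=\bb(\mu)$ cannot decrease $L_\mu(w)$. So we may assume that $w=(\bx,\bb^*,z)$, and also that $u(z)>-\infty$. The bids are constant on the segment $w_t:=w^*+t(w-w^*)$, $0\le t\le1$, so $L_{\lambda^*}$ is concave there and $D(w_t)=d+t(D(w)-d)$. Expanding the square gives
\begin{equation}\label{eq:segment}
\begin{aligned}
0&\ge\Phi(w_t)-\Phi(w^*)\\
&\ge t\,[L_\mu(w)-L_\mu(w^*)]-\tfrac{t^2}{2}\|D(w)-d\|^2.
\end{aligned}
\end{equation}
Divide by $t$ and let $t\downarrow0$.

\smallskip\noindent\emph{Step 3: $d=0$.}
By the optimality of $\lambda^*$ and Step 2,
\[
Q(\lambda^*)\le Q(\mu)=L_\mu(w^*)=L_{\lambda^*}(w^*)-\|d\|^2\le Q(\lambda^*)-\|d\|^2.
\]
Hence $d=0$. It follows that $\bb^*=\bb(\lambda^*)$ and $z^*=v(\bx^*,\bb^*)$, and the same chain gives
\[
Q(\lambda^*)=L_{\lambda^*}(w^*)=F(\bx^*,\bb^*).
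\]
By \eqref{eq:weak}, $(\bx^*,\bb^*)\in\calS^*(\lambda^*)$ and $F^*=Q(\lambda^*)$.
\end{proof}

We close with a comment on the hypotheses. Some first price examples in \cite{lobos} have $\beta_i(b)=\alpha b$ and $\rho_i(b)=(b/\bar b_i)^\gamma$ with $\gamma=\frac12$ or $\gamma\ge2$. Here $\rho_i'(0)$ is infinite or zero, so Theorem \ref{thm:main} does not literally apply, but the proof covers these cases too. Suppose only that $\rho_i$ is continuous and strictly increasing and that $\rho_i\beta_i=c_i\circ\rho_i$ with $c_i$ continuous and strictly convex. (In the examples, $c_i(y)=\alpha\bar b_iy^{1+1/\gamma}$.) In the coordinate $y=\rho_i(b_{ik})$, the function $h_i=ry-c_i(y)$ is strictly concave and $D$ is affine. Thus $b_{ik}(\mu)$ is unique, and \eqref{eq:segment} holds on segments along which only $y$ varies. This gives $b^*_{ik}=b_{ik}(\mu)$ whenever $s_ix^*_{ik}>0$, which is the only place where the proof used derivatives.

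\end{document}
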